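\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,top=1in,bottom=1in,left=1.2in,right=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Optimal Loss Allocation via Barrier Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the mean-field model of Guo and Yan, bank reserves are Brownian motions absorbed at zero, and a planner must charge the cost of every default to the survivors. They proved that charging the richest banks is optimal for each non-decreasing concave terminal payoff. We give a short proof, valid for any initial law on $(0,\infty)$ whose mean is finite and exceeds the loss per default. We show that the time-discretized values converge, that reflection at a deterministic boundary is optimal, and that no other control is optimal when the payoff is non-constant. Following Root and Anulova, we regard the discrete cutoffs as lower semicontinuous barriers. Compactness is then automatic, and the only estimate needed on the cutoffs is a one-line lower bound. A separate argument shows that the limiting boundary is finite and continuous at positive times.
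\end{abstract}

\section{Introduction}

\subsection{The problem and main results}

If a bank fails and no outside money is available, the remaining banks have to pay. Those who pay move closer to failure, so the sharing of today's loss affects the size of tomorrow's. Guo and Yan~\cite{GY} formulated this as a mean-field control problem and found that the planner should always charge the richest banks. This paper gives a simpler proof of their theorem.

The reserve of a typical bank is
\[
X_t=\xi+B_{t\wedge\tau}-L_t,\qquad \tau=\inf\{t\ge0:X_t=0\}.
\]
Here $\xi$ has law $\mu_0$, $B$ is an independent Brownian motion, and $L$ is the cumulative charge. The planner chooses $L$ adapted, non-decreasing and constant after $\tau$, and may not cause a default by a jump. A unit mass of defaults costs $\alpha>0$, and the charges must cover this cost exactly:
\begin{equation}\label{eq:balance}
\EE[L_t]=\alpha\,\PP[\tau\le t].
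\end{equation}
Given a horizon $T>0$, the aim is to maximize $\EE[f(X_T)]$. A \emph{payoff} $f$ is any non-decreasing concave function from $[0,\infty)$ to $\mathbb R$. It may jump at zero, as the survival indicator $\bone_{(0,\infty)}$ does. The following is assumed throughout.

\begin{assumption}\label{ass}
The law $\mu_0$ is concentrated on $(0,\infty)$, and its mean $m$ satisfies $\alpha<m<\infty$.
\end{assumption}

We write $r:=m-\alpha>0$. In~\cite{GY}, $\mu_0$ is also required to have compact support, which we do not need.

\paragraph{Optimality and uniqueness.}
When charges are collected only on a time grid, the \emph{cutoff rule} caps all reserves at the level that raises exactly the amount due. Theorem~\ref{thm:discrete} shows that this rule is optimal on the grid. The main result, Theorem~\ref{thm:main}, states that the discrete values converge to the continuous-time value, and that one control is optimal for all payoffs: downward reflection at a deterministic boundary $\Lambda$. This boundary is finite and continuous at positive times (Theorem~\ref{thm:continuity}). For a non-constant payoff, reflection at $\Lambda$ is the only optimal control (Theorem~\ref{thm:unique}).

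These statements contain the main theorem of Guo and Yan, \cite[Theorem~3.1]{GY}, their description of the optimal control, and their uniqueness theorem, \cite[Theorem~5.4]{GY}. They also prove stability, uniqueness and smoothness for an associated free-boundary problem. We neither use nor reprove those further results.

\paragraph{What is simpler.}
The hard step in~\cite{GY} is the limit of vanishing mesh. There the cutoffs are interpolated to step functions, which are shown to be precompact in the local Skorokhod $M_1$ topology. This takes a uniform lower bound on the discrete default rate, a travelling-wave comparison and a compact containment estimate, and the limit then needs a separate analysis near time zero. We instead set the boundary equal to $+\infty$ between grid times. \emph{Every} sequence of such boundaries has a subsequence whose epigraphs converge, and the running supremum that defines reflection passes to the limit path by path. None of those four steps is needed.

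Two other parts also become shorter. A single forward induction compares the cutoff rule with discrete and continuous competitors at once, in place of the order-preservation lemmas and the Bellman recursion. Uniqueness of the optimal control follows from the same recursion and the minimality of reflection. It needs no regularity of $\Lambda$ beyond lower semicontinuity, whereas the proof in~\cite{GY} relies on continuity of the boundary, its initial trace, and uniqueness for the free-boundary problem.

\paragraph{Organization of the paper.}
Section~\ref{sec:discrete} treats the grid problem, and Section~\ref{sec:continuous} completes the proof of the main theorem. Sections~\ref{sec:boundary} and~\ref{sec:unique}, whose arguments are independent of each other, prove continuity of the boundary and uniqueness. Section~\ref{sec:extension} records an extension to nonlinear losses. The proofs use only textbook facts about Brownian motion.

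\subsection{Related literature}

\paragraph{Systemic risk and loss allocation.}
Mean-field models in which defaults lower the survivors' reserves were analyzed by Hambly, Ledger and S\o jmark~\cite{HLS}, and with bailouts by Cuchiero, Reisinger and Rigger~\cite{CRR}. The control problem studied here, the cutoff rule and its discretization are due to Guo and Yan~\cite{GY}. We keep several of their ideas: the use of truncated means, the lower bound $r$ on the cutoffs, and the comparisons with Brownian motion killed outside an interval in Lemmas~\ref{lem:rate} and~\ref{lem:propagation}. A version of the symmetry behind Lemma~\ref{lem:semigroup} appears in their stability proof.

\paragraph{Barriers and inverse first-passage problems.}
Extracting a limit from discrete barriers is the method of Root~\cite{Root} for the Skorokhod embedding problem and of Anulova~\cite{Anulova} for the inverse first-passage problem. The selection argument is the usual compactness of $\Gamma$-convergence~\cite[Chapter~8]{DalMaso}. In those two problems the barrier stops the path. Our contribution is to use the method for a barrier that reflects the path, under the feedback~\eqref{eq:balance}. The recursion~\eqref{eq:recursion} has the same form as that of Ekstr\"om and Janson~\cite[Theorem~4.1]{EJ}, and Section~\ref{sec:boundary} parallels their continuity results~\cite[Section~8]{EJ}. The reduction of a rough boundary to countably many times, used in Section~\ref{sec:unique}, occurs in~\cite{CCCS,EJ}.

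\paragraph{Reflection and obstacle problems.}
The running-supremum formula for reflection and its minimality are classical; see Burdzy, Kang and Ramanan~\cite{BKR} for moving boundaries. The comparison with a parabola in Lemma~\ref{lem:modulus} is the standard non-degeneracy argument for obstacle problems, as in Caffarelli~\cite{Caffarelli}.

\section{The Cutoff Rule in Discrete Time}\label{sec:discrete}

\subsection{Admissible systems}

A \emph{mesh} is a number $\Delta>0$ with $T/\Delta\in\mathbb N$. Its \emph{grid times} are $0,\Delta,2\Delta,\dots$

\begin{definition}\label{def:system}
A \emph{system} lives on a filtered probability space satisfying the usual conditions. It consists of an $\mathcal F_0$-measurable variable $\xi$ with law $\mu_0$, an $(\mathcal F_t)$-Brownian motion $B$, and an adapted non-decreasing c\`adl\`ag process $(L_t)_{t\le T}$ with $L_0=0$. With
\[
Y:=\xi+B,\qquad \tau:=\inf\{t:Y_t\le L_t\},
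\]
we require that $L$ does not jump at $\tau$ and is constant afterwards. The state is $X_t:=Y_{t\wedge\tau}-L_t$.

The system is \emph{admissible} if \eqref{eq:balance} holds for all $t\in[0,T]$. It is \emph{$\Delta$-admissible} if $L$ changes only at grid times and \eqref{eq:balance} holds at the grid times in $[0,T]$. The suprema of $\EE[f(X_T)]$ over these two classes are denoted by $V_f$ and $V_f^\Delta$.
\end{definition}

These are the classes of~\cite[Sections~2.1 and~3.1]{GY}: forbidding jumps that take a solvent bank to or below zero is the same as forbidding a jump at $\tau$.

For every system, $\{X_t=0\}=\{\tau\le t\}$, and both $X_t$ and $L_t$ lie between $0$ and the integrable variable $\sup_{s\le t}|Y_s|$. Optional stopping gives $\EE[X_t]=m-\EE[L_t]$. Call a law $\nu$ on $[0,\infty)$ \emph{balanced} if
\[
\int x\,\nu(dx)=m-\alpha\,\nu(\{0\}).
\]
Then \eqref{eq:balance} holds at time $t$ exactly when the law of $X_t$ is balanced. A balanced law has mean at least $r$.

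\subsection{Truncated means and the cutoff recursion}

For a law $\nu$ on $[0,\infty)$ with finite mean, let $D_\nu(a):=\int(x\wedge a)\,\nu(dx)$ for $a\ge0$. This function is continuous, concave and non-decreasing, and
\begin{equation}\label{eq:ends}
\lim_{a\downarrow0}\frac{D_\nu(a)}a=1-\nu(\{0\}),\qquad D_\nu(\infty)=\int x\,\nu(dx).
\end{equation}
The right derivative of a payoff $f$ on $(0,\infty)$ has the form $\ell+\gamma((x,\infty))$, with $\ell\ge0$ and $\gamma$ a non-negative measure. Setting $J:=f(0+)-f(0)\ge0$ and integrating,
\begin{equation}\label{eq:mixture}
f(x)=f(0)+J\bone_{\{x>0\}}+\ell x+\int_{(0,\infty)}(x\wedge a)\,\gamma(da).
\end{equation}
By \eqref{eq:ends} and \eqref{eq:mixture},
\begin{equation}\label{eq:order}
D_{\wt\nu}\le D_\nu\quad\Longrightarrow\quad\int f\,d\wt\nu\le\int f\,d\nu\quad\text{for every payoff }f.
\end{equation}
For a system $X$ we write $q_t:=\PP[X_t=0]$ and $D_t(a):=\EE[X_t\wedge a]$. These symbols inherit any tilde or superscript carried by $X$.

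Let $W^x$ be Brownian motion started at $x\ge0$ and absorbed at zero. Put $S_tg(x):=\EE[g(W_t^x)]$, and let $\nu S_t$ be the time-$t$ law of this process when started from $\nu$.

\begin{lemma}\label{lem:semigroup}
We have $D_{\nu S_t}=S_tD_\nu$. Moreover, every system satisfies $D_t\le S_{t-s}D_s$ for $s\le t$.
\end{lemma}

\begin{proof}
The odd extension of $y\mapsto y\wedge a$ is $\frac12(|y+a|-|y-a|)$. The reflection principle therefore gives
\[
\EE[W_t^x\wedge a]=\tfrac12\,\EE\bigl[\,|x+a+B_t|-|x-a+B_t|\,\bigr].
\]
As $B_t$ is symmetric, the right side is unchanged when $x$ and $a$ are exchanged. Integrating $\EE[W_t^x\wedge a]=\EE[W_t^a\wedge x]$ against $\nu(dx)$ proves the first claim.

For the second, let $\widehat X$ start from $X_s$ at time $s$, follow the increments of $B$, and be absorbed at zero. Since $L$ is non-decreasing, $X_t\le\widehat X_t$. Now apply the first claim to the law of $X_s$.
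\end{proof}

Fix a mesh $\Delta$. We define balanced laws $\mu_t^\Delta$ at all grid times, including those after $T$, starting from $\mu_0^\Delta:=\mu_0$. Given $\mu^\Delta_{t-\Delta}$, put $\nu:=\mu^\Delta_{t-\Delta}S_\Delta$ and $q_t^\Delta:=\nu(\{0\})$. The law $\mu^\Delta_{t-\Delta}$ is not $\delta_0$, so absorption strictly increases its mass at zero. Absorption also preserves the mean. Hence
\[
r\le m-\alpha q_t^\Delta<D_\nu(\infty),
\]
and there is a unique \emph{cutoff} $\Lambda_t^\Delta\in(0,\infty)$ with $D_\nu(\Lambda_t^\Delta)=m-\alpha q_t^\Delta$. Since $D_\nu(a)\le a$,
\begin{equation}\label{eq:lower}
\Lambda_t^\Delta\ge r.
\end{equation}
Let $\mu_t^\Delta$ be the image of $\nu$ under $x\mapsto x\wedge\Lambda_t^\Delta$. It has mass $q_t^\Delta$ at zero and is balanced. By Lemma~\ref{lem:semigroup}, its truncated mean is
\begin{equation}\label{eq:recursion}
D_t^\Delta(a)=S_\Delta D_{t-\Delta}^\Delta(a\wedge\Lambda_t^\Delta)=\min\bigl\{S_\Delta D_{t-\Delta}^\Delta(a),\ m-\alpha q_t^\Delta\bigr\}.
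\end{equation}

The \emph{cutoff system} $X^\Delta$ moves as absorbed Brownian motion between grid times and is capped at $\Lambda_t^\Delta$ at each grid time $t>0$. Capping causes no default, by \eqref{eq:lower}, and $X^\Delta_t$ has law $\mu_t^\Delta$ on the grid. Thus $X^\Delta$ is $\Delta$-admissible.

\subsection{Comparison and optimality}

\begin{theorem}[Optimality on the grid]\label{thm:discrete}
Under Assumption~\ref{ass}, let $\wt X$ be admissible or $\Delta$-admissible. Then $\wt D_t\le D_t^\Delta$ at every grid time $t\le T$. Consequently, for every payoff $f$,
\[
V_f\le V_f^\Delta=\EE[f(X_T^\Delta)].
\]
\end{theorem}

\begin{proof}
Equality holds at time zero. If the claim holds at $t-\Delta$, Lemma~\ref{lem:semigroup} gives
\[
\wt D_t\le S_\Delta\wt D_{t-\Delta}\le S_\Delta D^\Delta_{t-\Delta}.
\]
The last function is the truncated mean of $\mu^\Delta_{t-\Delta}S_\Delta$. Comparing slopes at zero by \eqref{eq:ends}, we get $\wt q_t\ge q_t^\Delta$. As the law of $\wt X_t$ is balanced,
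\[
\wt D_t\le\EE[\wt X_t]=m-\alpha\wt q_t\le m-\alpha q_t^\Delta.
\]
So $\wt D_t$ lies below both entries of the minimum in \eqref{eq:recursion}, which completes the induction. The statement about values follows from \eqref{eq:order}.
\end{proof}

\begin{remark}
Guo and Yan also express $V_f^\Delta$ through a Bellman recursion over laws. The cutoff laws are feasible for that recursion. Any feasible sequence is balanced and satisfies $\wt D_t\le S_\Delta\wt D_{t-\Delta}$, which is all that we used. Hence that definition gives the same value.
\end{remark}

\section{Continuous-Time Optimality via Barrier Compactness}\label{sec:continuous}

\subsection{Barriers and the main result}

A \emph{barrier} is a lower semicontinuous function $\Lambda:[0,\infty)\to[r,\infty]$. Let $Y=\xi+B$ be defined on $[0,\infty)$, with its augmented natural filtration. The \emph{reflection at $\Lambda$} is given by
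\begin{equation}\label{eq:reflection}
K_t:=\sup_{0\le s\le t}(Y_s-\Lambda_s)^+,\quad \tau:=\inf\{t:Y_t\le K_t\},\quad L_t:=K_{t\wedge\tau},\quad X_t:=Y_{t\wedge\tau}-L_t.
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, there is a barrier $\Lambda$ whose reflection $X$ is an admissible system and has the following properties for every payoff $f$:
\begin{enumerate}
\item $\EE[f(\wt X_t)]\le\EE[f(X_t)]$ for every admissible system $\wt X$ and every $t\in[0,T]$;
\item $\displaystyle\lim_{\Delta\downarrow0}V_f^\Delta=V_f=\EE[f(X_T)]$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:discrete}, it suffices to find an admissible limit of the cutoff systems. We first record the basic properties of reflection at a barrier, and then show that reflections always have a convergent subsequence.

\subsection{Reflection at a barrier}

Splitting the supremum in \eqref{eq:reflection} at a time $s<t$ gives
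\begin{equation}\label{eq:restart}
Y_t-K_t=\min\Bigl\{Y_s-K_s+B_t-B_s,\ \inf_{s<u\le t}\bigl(\Lambda_u+B_t-B_u\bigr)\Bigr\}.
\end{equation}
In particular $X_t\le\Lambda_t$. Extend the cutoffs by setting $\Lambda_t^\Delta:=\infty$ at $t=0$ and off the grid. By \eqref{eq:lower}, $\Lambda^\Delta$ is a barrier, and by \eqref{eq:restart} its reflection is the cutoff system $X^\Delta$.

\begin{lemma}\label{lem:reflection}
For every barrier, $K$ is adapted, non-decreasing and c\`adl\`ag, and the supremum defining it is attained. Almost surely, $0<\tau<\infty$, $K$ does not jump at $\tau$, and $K_\tau=Y_\tau$. Moreover, $\PP[\tau=t]=0$ for every $t$.
\end{lemma}

Thus the reflection is a system provided that $K_0=0$ almost surely. The identity $\EE[X_t]=m-\EE[L_t]$ holds in any case.

\begin{proof}
The function $(Y-\Lambda)^+$ is finite and upper semicontinuous. It therefore attains its maximum on compact intervals, and its running maximum is right-continuous. Also $K_t$ is a Lipschitz function of $Y|_{[0,t]}$ in the uniform norm, so $K$ is adapted.

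We have $\tau>0$ because $Y_0-K_0=\xi\wedge\Lambda_0>0$, and $\tau<\infty$ because $Y$ hits zero. Right-continuity gives $Y_\tau\le K_\tau$, so $Y_\tau-\Lambda_\tau<K_\tau$. Hence either $K_\tau=0$, or the supremum defining $K_\tau$ is attained strictly before $\tau$. In both cases $K$ is constant on $[s,\tau]$ for some $s<\tau$. Since $Y>K$ before $\tau$, it follows that $Y_\tau=K_\tau$.

Finally, $\{\tau=t\}$ is contained in the union of the events $\{Y_t=K_s\}$ over rational $s<t$. Each of them is null, because $B_t-B_s$ has a density and is independent of $\mathcal F_s$.
\end{proof}

\subsection{Compactness of barriers}

In the next lemma all reflections are driven by the same $Y$, and $K_{0-}:=0$.

\begin{lemma}\label{lem:compact}
Every sequence of barriers has a subsequence $(\Lambda^k)$ for which there is a barrier $\Lambda$ such that, whenever $t_k\to t$,
\begin{gather}
\Lambda_t\le\liminf_k\Lambda^k_{t_k},\label{eq:liminf}\\
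K_{t-}\le\liminf_kK^k_{t_k}\le\limsup_kK^k_{t_k}\le K_t.\label{eq:sandwich}
\end{gather}
Moreover, $\tau^k\to\tau$ almost surely.
\end{lemma}

\begin{proof}
Let $I$ range over a countable base of relatively open bounded intervals in $[0,\infty)$. By a diagonal argument, pass to a subsequence along which
\[
\lambda(I):=\lim_k\,\inf_I\Lambda^k\in[r,\infty]
\]
exists for every $I$, and set $\Lambda_t:=\sup_{I\ni t}\lambda(I)$. The set $\{\Lambda>c\}$ is the union of those $I$ with $\lambda(I)>c$, so $\Lambda$ is a barrier. If $t_k\to t\in I$, then $t_k\in I$ eventually, which gives \eqref{eq:liminf}. The same argument applies along any further subsequence.

\emph{The regulators.} Here we fix an arbitrary continuous path $Y$. Choose $s_k\le t_k$ with $K^k_{t_k}=(Y_{s_k}-\Lambda^k_{s_k})^+$. Along a subsequence that realizes the upper limit, we may assume $s_k\to s\le t$. By \eqref{eq:liminf}, that upper limit is at most $(Y_s-\Lambda_s)^+\le K_t$.

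Conversely, let $s<t$, and take $I\ni s$ with $\sup I<t$. For large $k$ we have $K^k_{t_k}\ge\inf_IY-\inf_I\Lambda^k$. Hence
\[
\liminf_kK^k_{t_k}\ge\inf_IY-\lambda(I)\ge\inf_IY-\Lambda_s.
\]
Shrinking $I$ to $s$ gives the lower bound $Y_s-\Lambda_s$. Since $K^k\ge0$ and $s<t$ is arbitrary, \eqref{eq:sandwich} follows.

\emph{The default times.} By the strong Markov property, almost surely there are times $t>\tau$ arbitrarily close to $\tau$ with $Y_t<Y_\tau$. For any such $t$,
\[
Y_t<K_\tau\le K_{t-}\le\liminf_kK_t^k,
\]
so $\tau^k\le t$ for large $k$. Thus $\limsup_k\tau^k\le\tau$. If $t$ is a limit point of $(\tau^k)$, then $Y_{\tau^k}=K^k_{\tau^k}$ and \eqref{eq:sandwich} give $Y_t\le K_t$, and so $t\ge\tau$.
\end{proof}

\subsection{The limiting control}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take any sequence of meshes tending to zero. By Lemma~\ref{lem:compact}, it has a subsequence $\Delta_k$ along which the barriers $\Lambda^k:=\Lambda^{\Delta_k}$ have a limit $\Lambda$. Let $X^k$ and $X$ be the corresponding reflections. For $t>0$, let $t_k$ be the first grid time of $\Delta_k$ with $t_k\ge t$.

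\paragraph{Convergence of the states.}
Call $t>0$ \emph{regular} if $L_t=L_{t-}$ almost surely. The function $t\mapsto\EE[L_t]$ is finite and monotone, so all but countably many times are regular. Fix a regular $t$, and recall that $\tau\ne t$ and $\tau^k\to\tau$ almost surely. On $\{\tau<t\}$ we have $X^k_{t_k}=0=X_t$ for large $k$. On $\{\tau>t\}$ we have $K_t=K_{t-}$, so by \eqref{eq:sandwich}, for large $k$,
\[
X^k_{t_k}=Y_{t_k}-K^k_{t_k}\longrightarrow Y_t-K_t=X_t>0.
\]
Dominated convergence now gives
\begin{equation}\label{eq:convergence}
\EE[g(X^k_{t_k})]\longrightarrow\EE[g(X_t)]
\end{equation}
for every $g$ of at most linear growth that is continuous on $(0,\infty)$, whatever its value at zero.

\paragraph{Admissibility.}
The law of $X^k_{t_k}$ is balanced. Applying \eqref{eq:convergence} to $g(x)=x$ and to $g=\bone_{\{0\}}$ shows that the law of $X_t$ is balanced too. So \eqref{eq:balance} holds at all regular times. Both of its sides are right-continuous, so it holds for every $t\ge0$. At $t=0$ it gives $K_0=0$ almost surely. Hence $X$ is an admissible system.

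The right side of \eqref{eq:balance} is continuous by Lemma~\ref{lem:reflection}. Therefore every $t>0$ is regular, and \eqref{eq:convergence} holds for every $t>0$.

\paragraph{Optimality.}
Let $\wt X$ be admissible and $0<t\le T$. Then $t_k\le T$, and Theorem~\ref{thm:discrete} gives $\wt D_{t_k}\le D^k_{t_k}$. By right-continuity of $\wt X$ and \eqref{eq:convergence}, we obtain
\begin{equation}\label{eq:dominance}
\wt D_t\le D_t.
\end{equation}
With \eqref{eq:order} this proves the first assertion, which is trivial at $t=0$. In particular $V_f=\EE[f(X_T)]$. Finally, $T$ belongs to every grid, so \eqref{eq:convergence} with $g=f$ gives
\[
V_f^{\Delta_k}=\EE[f(X_T^k)]\longrightarrow\EE[f(X_T)]=V_f.
\]
Every sequence of meshes tending to zero has such a subsequence, which proves the second assertion.
\end{proof}

For the rest of the paper, $\Delta_k$, $X^k$, $\Lambda$ and $X$ are as in this proof. We shall also use a classical fact. Let $p_t^c(x,y)$ be the transition density of Brownian motion killed on leaving $(0,c)$. For $t>0$ it is smooth up to the boundary, and
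\begin{equation}\label{eq:hopf}
p_t^c(x,y)>0,\qquad \partial_xp_t^c(0,y)>0\qquad\text{for }x,y\in(0,c),
\end{equation}
the second inequality being Hopf's lemma. For the motion started at $y$, the function $t\mapsto\frac12\partial_xp_t^c(0,y)$ is the density of the exit time on the event of exit through zero.

\section{Continuity of the Optimal Boundary}\label{sec:boundary}

So far $\Lambda$ is only lower semicontinuous and might take the value $+\infty$. This is enough for optimality and uniqueness. We now show that it is a continuous curve at positive times.

\begin{theorem}\label{thm:continuity}
Under Assumption~\ref{ass}, $\Lambda$ is finite and continuous on $(0,\infty)$, and $\Lambda_t=\esssup X_t$ for every $t>0$.
\end{theorem}

Since $K_0=0$, the time $s=0$ may be dropped from the supremum in \eqref{eq:reflection}. The theorem therefore shows that $(X,\Lambda)$ is a probabilistic solution of the free-boundary problem in the sense of~\cite[Definition~4.1]{GY}. In the proofs we use that $X_t=X_{t-}$ almost surely for each $t>0$, because every such time is regular.

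\begin{lemma}\label{lem:edge}
For $t>0$, we have $\esssup X_t=\Lambda_t=\liminf_{s\uparrow t}\Lambda_s$.
\end{lemma}

\begin{proof}
We know that $\esssup X_t\le\Lambda_t\le\liminf_{s\uparrow t}\Lambda_s$. Take $0<c<\liminf_{s\uparrow t}\Lambda_s$ and $0<\eta<c\wedge r$, and choose $s<t$ with $\Lambda>c$ on $[s,t)$. The event $\{X_s>\eta\}$ has positive probability, since $\EE[X_s]\ge r$. So does the independent event
\[
\{B_t-B_s>c\}\cap\{B_v-B_u>-\eta\text{ whenever }s\le u\le v\le t\},
\]
which occurs when $B$ stays close to a steep increasing line. On their intersection, \eqref{eq:restart} shows that $\tau\ge t$ and $X_{t-}\ge c-\eta$. Hence $\esssup X_t\ge c-\eta$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:rate}
For $0<T_0<T_1$ there is $\beta>0$ such that $\alpha(q_t-q_s)\ge2\beta(t-s)$ whenever $T_0\le s\le t\le T_1$.
\end{lemma}

\begin{proof}
The event $\{\tau<T_0\}$ has positive probability, and $X_{\tau-}=0$. So there is a rational $v<T_0$ for which $A:=\{0<X_v<r\}$ has positive probability. On $A$, no charge is made after time $v$ until $X$ leaves $(0,r)$, because $\Lambda\ge r$. Counting only the paths that leave through zero,
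\[
q_t-q_s\ge(t-s)\,\EE\Bigl[\bone_A\min_{T_0\le u\le T_1}\tfrac12\,\partial_xp^r_{u-v}(0,X_v)\Bigr].
\]
The expectation is positive by \eqref{eq:hopf}.
\end{proof}

\begin{lemma}\label{lem:modulus}
With $\beta$ as in Lemma~\ref{lem:rate}, $\Lambda_t\le\Lambda_s+\beta^{-1/2}(t-s)^{1/4}$ whenever $T_0\le s<t\le T_1$.
\end{lemma}

\begin{proof}
The function $C_u(x):=\EE[(X_u-x)^+]=m-\alpha q_u-D_u(x)$ is jointly continuous and takes values in $[0,m]$.

\emph{Step 1: a local inequality.} We claim that, for $u\in(T_0,T_1]$ and $0<x<\Lambda_u$,
\begin{equation}\label{eq:local}
C_u(x)\le S_\eps C_{u-\eps}(x)-2\beta\eps+o(\eps)\qquad\text{as }\eps\downarrow0.
\end{equation}
Choose $\eta>0$ with $\Lambda>x+2\eta$ near $u$, and let $\widehat X$ be the uncharged continuation of $X$ from time $u-\eps$. Outside an event of probability $o(\eps)$, the oscillation of $B$ on $[u-\eps,u]$ is less than $\eta$. In that case there are two possibilities. If $X_{u-\eps}\le x+\eta$, the barrier is not reached and $X_u=\widehat X_u$. If $X_{u-\eps}>x+\eta$, then \eqref{eq:restart} gives $\widehat X_u\ge X_u>x$. Either way $X_u\wedge x=\widehat X_u\wedge x$. Lemma~\ref{lem:semigroup} therefore gives $D_u(x)=S_\eps D_{u-\eps}(x)+o(\eps)$, and \eqref{eq:local} follows from Lemma~\ref{lem:rate}.

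\emph{Step 2: comparison with a parabola.} We may assume $b:=\Lambda_s<\Lambda_t$. Fix $x_0\in(b,\Lambda_t)$ and put
\[
\Phi(u,x):=C_u(x)-\beta(x-x_0)^2,\qquad (u,x)\in[s,t]\times[b,\infty).
\]
By Lemma~\ref{lem:edge}, $\Phi(t,x_0)>0$. So $\Phi$ attains a positive maximum at some point $(u,x)$. There $C_u(x)>0$, which forces $x<\Lambda_u$, and hence also $u>s$.

Suppose that $x>b$. For small $\eps$, maximality gives $C_{u-\eps}(y)\le\Phi(u,x)+\beta(y-x_0)^2$ for all $y\ge b$. Also $\PP[W^x_\eps<b]=o(\eps)$ and $\EE[(W_\eps^x-x_0)^2]\le(x-x_0)^2+\eps$. Thus
\[
S_\eps C_{u-\eps}(x)\le C_u(x)+\beta\eps+o(\eps),
\]
contradicting \eqref{eq:local}. Hence $x=b$. Since $X_s\le b$, we conclude that
\[
\beta(x_0-b)^2<C_u(b)\le\EE\,|B_{u\wedge\tau}-B_{s\wedge\tau}|\le\sqrt{t-s}.
\]
Let $x_0\uparrow\Lambda_t$ to finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:continuity}]
Fix $t>0$. If $\Lambda$ were infinite throughout $(0,t)$, then $L_{t/2}=0$ while $q_{t/2}>0$, contrary to \eqref{eq:balance}. So $\Lambda_s<\infty$ for some $s\in(0,t)$, and Lemma~\ref{lem:modulus} gives $\Lambda_t<\infty$. The same lemma gives
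\[
\limsup_{u\downarrow t}\Lambda_u\le\Lambda_t,\qquad\limsup_{u\uparrow t}\Lambda_u\le\liminf_{s\uparrow t}\Lambda_s.
\]
The last quantity equals $\Lambda_t$ by Lemma~\ref{lem:edge}. Hence $\Lambda$ is upper semicontinuous at $t$, and so continuous. Lemma~\ref{lem:edge} also gives $\Lambda_t=\esssup X_t$.
\end{proof}

\section{Uniqueness of the Optimal Control}\label{sec:unique}

Let $\wt X$ be an admissible system. On its probability space, construct the reflection $X$ at $\Lambda$ on $[0,T]$ from the same $\xi$ and $B$. Put $d_t:=D_t-\wt D_t$. By \eqref{eq:dominance} and \eqref{eq:ends},
\begin{equation}\label{eq:gap}
d_t\ge0,\qquad\lim_{a\downarrow0}\frac{d_t(a)}a=\wt q_t-q_t,\qquad\EE[X_t]-\EE[\wt X_t]=\alpha(\wt q_t-q_t).
\end{equation}
The recursion \eqref{eq:recursion} shows that a gap below the barrier cannot disappear.

\begin{lemma}\label{lem:propagation}
Let $0<s<t\le T$ and $c>0$. Suppose that $\Lambda>c$ on $[s,t]$ and that $d_s$ is not identically zero on $(0,c)$. Then $d_t>0$ on $(0,c)$ and $\wt q_t>q_t$.
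\end{lemma}

\begin{proof}
Let $s_k$ and $t_k$ be the first grid times of $\Delta_k$ at or after $s$ and $t$. By \eqref{eq:liminf} and compactness, $\Lambda^k>c$ on $[s_k,t_k]$ for large $k$. At grid times put $d^k:=D^k-\wt D$, which is non-negative by Theorem~\ref{thm:discrete}. For a grid time $u\in(s_k,t_k]$ and $0<a<c$, equation \eqref{eq:recursion} and Lemma~\ref{lem:semigroup} give
\[
d_u^k(a)\ge S_{\Delta_k}d^k_{u-\Delta_k}(a)\ge\int_0^cp^c_{\Delta_k}(a,y)\,d^k_{u-\Delta_k}(y)\,dy.
\]
Iterate from $s_k$ to $t_k$ and let $k\to\infty$. By \eqref{eq:convergence}, right-continuity of $\wt X$ and Fatou's lemma,
\[
d_t(a)\ge\int_0^cp^c_{t-s}(a,y)\,d_s(y)\,dy.
\]
The right side is positive by \eqref{eq:hopf}. Dividing by $a$ and letting $a\downarrow0$, we also get
\[
\wt q_t-q_t\ge\int_0^c\partial_xp^c_{t-s}(0,y)\,d_s(y)\,dy>0.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:unique}
Under Assumption~\ref{ass}, let $f$ be a non-constant payoff, and suppose that the admissible system $\wt X$ satisfies $\EE[f(\wt X_T)]=V_f$. Then, almost surely, $\wt X=X$ and $\wt L=L$ on $[0,T]$. In particular, all optimal systems have the same joint law of state and control.
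\end{theorem}

\begin{proof}
\emph{There is no gap below the barrier before time $T$.}
Suppose that $d_s(a)>0$ for some $s\in(0,T)$ and $a<\Lambda_s$. Take $c\in(a,\Lambda_s)$. By lower semicontinuity, $\Lambda>c$ on $[s,u]$ for some $u\in(s,T)$. Lemma~\ref{lem:propagation} gives $\wt q_u>q_u$, so $d_u>0$ near zero. Applying the lemma again with $c=r/2$, we find that $\wt q_v>q_v$ for all $v\in[u,T]$. Thus each such $d_v$ is positive near zero.

It follows that $d_T(a)>0$ for every $a>0$. Indeed, if $a\ge\Lambda_T$, then $d_T(a)\ge\EE[X_T]-\EE[\wt X_T]>0$ by \eqref{eq:gap}. If $a<\Lambda_T$, apply the lemma on $[v,T]$, with $c\in(a,\Lambda_T)$ and $v$ close to $T$. Now \eqref{eq:mixture} gives
\[
\EE[f(X_T)]-\EE[f(\wt X_T)]=J(\wt q_T-q_T)+\ell\bigl(\EE[X_T]-\EE[\wt X_T]\bigr)+\int d_T\,d\gamma>0,
\]
because $J$, $\ell$ and $\gamma$ do not all vanish. This contradicts optimality.

Hence $d_s=0$ on $(0,\Lambda_s)$ for every $s\in(0,T)$. By \eqref{eq:gap}, $\wt X_s$ and $X_s$ have the same mean. Letting $a\uparrow\Lambda_s$,
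\[
\EE[\wt X_s\wedge\Lambda_s]=\EE[X_s\wedge\Lambda_s]=\EE[X_s]=\EE[\wt X_s].
\]
Therefore $\wt X_s\le\Lambda_s$ almost surely. This also holds at $s=0$, where $\wt X_0=X_0$.

\emph{The paths agree before time $T$.}
Choose a countable set $Q\subset[0,T)$ such that the points $(s,\Lambda_s)$, $s\in Q$, are dense in the graph of $\Lambda|_{[0,T)}$, viewed in $[0,T)\times[r,\infty]$. Almost surely, for all $s\in Q$ with $s<\wt\tau$,
\[
\wt L_s=Y_s-\wt X_s\ge Y_s-\Lambda_s.
\]
The path $\wt L$ is non-decreasing and right-continuous, hence upper semicontinuous. So this inequality extends to all $s<\wt\tau\wedge T$. On that interval we thus have $\wt L\ge K$, that is, $0<\wt X\le Y-K$. Consequently $\wt X_t\le X_t$ for all $t<T$. The means are equal and the paths are right-continuous, so $\wt X=X$ on $[0,T)$ almost surely.

\emph{The terminal time.}
We now have $\wt X_T\le\wt X_{T-}=X_{T-}=X_T$ almost surely. Since $\wt L$ does not jump at default, $\{\wt X_T=0\}=\{\wt X_{T-}=0\}$. Hence $\wt q_T=q_T$, the means agree by \eqref{eq:gap}, and $\wt X_T=X_T$ almost surely. The state determines the default time, and therefore also the control $L_t=Y_{t\wedge\tau}-X_t$.
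\end{proof}

\section{An Extension to Nonlinear Losses}\label{sec:extension}

Guo and Yan~\cite[Section~6]{GY} propose replacing \eqref{eq:balance} by $\EE[L_t]=\Gamma(q_t)$, and leave the continuous-time case open. The proofs above cover it. Keep $\mu_0$ on $(0,\infty)$ with finite mean $m$, and let $\Gamma$ be continuous and strictly increasing on $[0,1]$, with $\Gamma(0)=0$ and $\Gamma(1)<m$. Set $r:=m-\Gamma(1)$ and replace $\alpha q$ by $\Gamma(q)$ throughout.

The construction of the cutoffs, the comparison and the uniqueness proof use only that $\Gamma$ is strictly increasing. The admissibility step uses only that it is continuous. Thus Theorems~\ref{thm:discrete}, \ref{thm:main} and~\ref{thm:unique} remain true. If the difference quotients of $\Gamma$ are also bounded below by a positive constant, then Lemma~\ref{lem:rate} holds for $\Gamma(q_t)-\Gamma(q_s)$, and Theorem~\ref{thm:continuity} remains true as well.

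\end{document}
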